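# The Asymptotic Minimax MSD of Gaussian Multitask Networks Without Cluster Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—A node in a multitask network gains from the nodes that share its task, and can be misled by those whose tasks are merely similar. We determine how well it can do when it is not told which are which. In our model, $N$ nodes identify $L$-tap filters from a common, possibly colored input, in white Gaussian noise of known and equal variance. Communication and computation are unrestricted. For a node in a cluster of $m\ge2$ nodes, with $N=Qm$, the minimax mean square deviation (MSD) is asymptotically the larger of two numbers: the MSD of an oracle that knows the clusters, and a water-filling function of the input spectrum evaluated at $\log Q$. This holds as $L/m+\log Q\to\infty$, with bounded eigenvalue spread and $N$ at most exponential in $L$. Cluster information therefore has no first-order value up to a sharp threshold, which for white input and large clusters is $\log Q=(1-\log2)L/(2m)$. Under the same conditions, one rule attains the limit at every node without knowing $m$, and is strictly better than non-cooperative least squares at every node for all tasks. The rule comes from an existence argument and is not computationally efficient.**

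***Index Terms*—Multitask network, controlled cooperation, cluster information, minimax estimation, water-filling, phase transition.**

## I. Introduction

In a multitask network, nodes form clusters and each cluster estimates its own parameter vector [2]. When the clusters are known, pooling the data of $m$ nodes divides the MSD by $m$. When they are unknown, each node must decide from the data whom to trust [3], [4].

Gogineni and Chakraborty [1] let a node learn from a neighbor in another cluster only while that neighbor's filter fits the node's own data better. Their simulations show two notable effects. The control remains useful when cluster information is withheld, and no node ends up worse than it would be alone. This raises two questions. How much of the cooperation gain can any control recover without cluster information? Can that much be recovered without harming a single node?

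The closest results are statistical. Blanchard, Fermanian and Marienwald [5] approach the oracle risk task by task in high dimension. Up to logarithms, their guarantee certifies the $m$-fold gain for $m$ below $\sqrt L$. A. Chakraborty and Maity [6] bound the order of the cost of adapting to unknown biases between tasks. Semi-verified and list-decodable estimation [7], [8] allow a majority of arbitrary data, and give error rates up to constant or larger factors. For Gaussian mixtures, [9]–[11] study the separation needed to recover the labels. None of these works gives the leading constant of the worst-case error at a node when the number of clusters is large enough to matter.

This paper answers both questions in the Gaussian model of Section II. Its contributions are the following.

1) We give a formula for the MSD that a node can guarantee, whatever the nodes outside its cluster are estimating (Theorem 1). No separation between tasks is assumed. The key step shows that a node can always either estimate well or locate part of its cluster.
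2) We show that no rule does better, even if it knows that there are $Q$ equal clusters and is judged only by the network average (Theorem 2).
3) For long filters, bounded eigenvalue spread and at most exponentially many nodes, we attain the limit while strictly improving on non-cooperation at every node (Theorem 3). We also locate the threshold at which cluster information starts to matter (Corollary 1).

Section II gives the model and the strategy, Section III states the results, and Section IV evaluates them in examples. The main proofs are in the appendices.

## II. Network Model and Proposed Strategy

### A. Clustered Multitask Network

Over a finite record of times $i$, node $l\in\{1,\dots,N\}$ observes
$$d_l(i)=u^T(i)w_l^\star+\vartheta_l(i),\qquad w_l^\star\in\mathbb R^L .$$
A cluster is a set of nodes with the same task $w_l^\star$.

*Assumption 1:* The input is known and common to all nodes, as the far-end signal is in the echo cancellation experiment of [1]. It is an arbitrary fixed sequence for which $\sum_iu(i)u^T(i)$ is invertible.

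*Assumption 2:* The noise is i.i.d. $\mathcal N(0,\sigma^2)$ over nodes and time, with $\sigma^2$ known.

*Assumption 3:* A rule at node $k$ may use the data of all $N$ nodes, randomization and unlimited computation.

The local least squares estimates $\hat w_l$ are sufficient statistics. Their error covariance is $A=\sigma^2(\sum_iu(i)u^T(i))^{-1}$, with eigenvalues $a_1\ge\dots\ge a_L$. Put $x_l=A^{-1/2}\hat w_l$ and $\theta_l=A^{-1/2}w_l^\star$. Then
$$x_l=\theta_l+z_l,\qquad z_l\ \text{i.i.d. }\mathcal N(0,I),$$
and the MSD of node $k$ is $\xi_k=\mathbb E\|\hat\theta_k-\theta_k\|_A^2$, where $\|v\|_A^2=v^TAv$.

Without cooperation, the minimax MSD is $\operatorname{tr}A$, attained by least squares. For an oracle that knows a cluster of $m$ nodes, it is $\operatorname{tr}A/m$. For $m\ge2$ we write
$$n=m-1,\qquad Q=N/m,\qquad \Lambda=1+L/m+\log Q .$$
Logarithms are natural, and $\phi_c$ is the density of $\mathcal N(c,I)$.

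### B. Cooperation Controlled by Held-Out Data

Given weights $p_i$ summing to one, draw independent $g_i\sim\mathcal N(0,I/p_i)$. The vectors $x_l+g_i-\sum_jp_jg_j$ are independent, with laws $\mathcal N(\theta_l,I/p_i)$. Doing this at every node produces *copies* of the data with weights $p_i$. One copy can then judge candidates built from another.

*Lemma 1:* Let $A\preceq I$, let $c_1,\dots,c_M$ be fixed vectors, and let a copy of weight $p$ be available.

(a) Given $\pi_j>0$ with $\sum_j\pi_j\le1$, node $k$ can achieve
$$\xi_k\le\min_j\{\|c_j-\theta_k\|_A^2+(2/p)\log(1/\pi_j)\}.$$

(b) Given a set $\mathcal P\not\ni k$ and an integer $b\ge1$, it can achieve
$$\xi_k\le\min_j\|c_j-\theta_k\|_A^2+\frac2p\Big(\frac{\log M}{b}+2\log\frac{e|\mathcal P|}{b}\Big)$$
whenever $\mathcal P$ contains at least $b$ nodes of its cluster.

The proof is in Appendix A. As a first use, take as candidates the averages of a copy of weight $p_1$ over all $m$-sets containing $k$. Apply (b) on a copy of weight $p_2$, with $b=n$ and with $\mathcal P$ the set of all other nodes. This explicit *subset rule* has
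$$\xi_k\le\frac{\operatorname{tr}A}{p_1m}+\frac6{p_2}\log(2eQ).\tag{1}$$

The proposed strategy uses the subset rule to center the data. It then runs a procedure that returns an estimate and a short list of nodes. If the estimate is poor, the list must contain a fixed fraction of the cluster on average. Smoothing enlarges the list until it contains almost the whole cluster, and this yields a second estimate of oracle quality. Held-out data make the final choice.

## III. Performance Analysis

### A. The Benchmark and Some Tools

For $0\le\rho<1$, let
$$\psi_m(\rho)=-\frac12\log(1-\rho)-\frac1{2n}\log(1+n\rho).$$
This function is convex and increasing, with $\psi_m(0)=0$. Define
$$D_m(r)=\max\Big\{\sum_ja_j\rho_j:\ \sum_j\psi_m(\rho_j)\le r\Big\},$$
$$\xi^\star=\max\Big\{\frac{\operatorname{tr}A}{m},\ D_m(\log Q)\Big\}.\tag{2}$$
The maximizer in $D_m$ solves the water-filling equations
$$\frac{\rho_j}{(1-\rho_j)(1+n\rho_j)}=\lambda a_j,$$
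with $\lambda$ chosen to make the constraint tight.

The proofs use four known results.

- **(T1) Mismatched estimation [12].** Observe $\sqrt u\,\theta+z$ with $z$ standard Gaussian. Let $P_u$ and $P_u^0$ be its laws under a true and an assumed prior, both with finite second moments. Let $e_u$ and $e_u^0$ be the two posterior means. Then $\mathrm{KL}(P_\gamma\|P^0_\gamma)=\frac12\int_0^\gamma\mathbb E\|e_u-e^0_u\|^2du$, with the expectation under the true prior.
- **(T2) Stam's inequality [13].** A smooth density with Fisher information matrix $J$ has entropy at least $\frac12\log\det(2\pi eJ^{-1})$. This is the usual trace form after a linear change of variables.
- **(T3) The minimax theorem [14, Ch. 2].** Suppose the family of laws is dominated, the action space is compact metric, and the loss is bounded and continuous in the action. Then the minimax risk of randomized rules is the supremum of the Bayes risks over finitely supported priors.
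- **(T4) Gaussian quadratic forms [15, Ch. 2].** Take $M$ centered quadratic forms in a standard Gaussian vector, with operator norms at most $a$ and Frobenius norms at most $b$. Their expected maximum is at most $C(b\sqrt{\log M}+a\log M)$, with $C$ absolute.

### B. The Limit of Cooperation

Assumptions 1–3 are in force throughout. The constant $C_\varepsilon$ depends on $\varepsilon$ alone.

*Theorem 1:* For every $\varepsilon>0$ and all $L,N,A$, there is a rule that uses no information on the tasks, clusters or cluster sizes and has the following property. For every $m\ge2$, each node $k$ that shares its task with $m-1$ other nodes has
$$\xi_k\le\xi^\star+a_1(\varepsilon\Lambda+C_\varepsilon).\tag{3}$$
This remains true if the other $N-m$ nodes supply arbitrary vectors that are independent of the noise at these $m$ nodes.

*Proof:* See Appendix A. □

*Theorem 2:* Let $N=Qm$ with $Q$ an integer and $m\ge2$. For every $\varepsilon>0$ and every rule, even one that knows $m$, there are a partition into $Q$ sets of size $m$ and tasks constant on each set such that
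$$\frac1N\sum_k\xi_k\ge\xi^\star-a_1(\varepsilon\Lambda+C_\varepsilon).$$

*Proof:* See Appendix B. □

Theorem 2 covers every diffusion strategy run in this model, including that of [1].

### C. Cooperation That Harms No Node

*Theorem 3:* Fix $\varepsilon>0$ and $\kappa\ge1$. Suppose that $a_1\le\kappa a_L$, $2\le N\le e^{\kappa L}$ and $L\ge L_0(\varepsilon,\kappa)$. Then the rule of Theorem 1 can be chosen so that, in addition,
$$\xi_k<\operatorname{tr}A\quad\text{for every node and all tasks.}\tag{4}$$

*Proof:* See Appendix C. □

### D. The Value of Cluster Information

Define $R_c$ by $D_m(R_c)=\operatorname{tr}A/m$.

*Corollary 1:* Fix $\kappa$. Let $\Lambda\to\infty$ with $m\ge2$, $Q$ an integer, $a_1\le\kappa a_L$ and $N\le e^{\kappa L}$. Then both of the following equal $(1+o(1))\xi^\star$:

- the minimax MSD of a node whose cluster has at least $m$ nodes;
- the minimax network MSD with $Q$ clusters of size $m$.

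This is unchanged if rules must satisfy (4) and may not know $m$. The ratio to the oracle MSD tends to one if and only if $\limsup(\log Q)/R_c\le1$.

*Proof:* A constant allocation $\rho_j$ gives $D_m(r)\ge a_LL(1-e^{-2r/L})$. Hence $a_1\Lambda=O(\xi^\star)$. Also $L\to\infty$. The claims on the minimax values now follow from Theorems 1–3 and the symmetry between nodes.

For the threshold, concavity gives $D_m((1+t)R_c)\le(1+t)D_m(R_c)$ for $t\ge0$. Conversely, (5) below with $\eta=1/(4\kappa)$ gives $R_c\ge L/(64\kappa^2m)$. The allocation $\rho_j=3/(2m)$ gives $D_m(2L/m)\ge\frac32D_m(R_c)$. By concavity, $D_m((1+t)R_c)\ge(1+c\min\{t,1\})D_m(R_c)$ for some $c=c(\kappa)>0$. □

*Remark:* Suppose the nodes have different known inputs and noise levels, with error covariances between $(1-\eta)A$ and $(1+\eta)A$. Since noise can always be added, the bounds of Theorems 1 and 2 then hold after multiplication by $1+\eta$ and $1-\eta$, respectively.

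## IV. Illustrative Examples

The following values are computed from (2). White input means that all $a_j$ are equal.

*Pairs.* For white input and $m=2$,
$$\xi^\star/\operatorname{tr}A=\max\Big\{\tfrac12,\ \sqrt{1-Q^{-2/L}}\Big\}.$$
A node with one unknown partner keeps its full 3 dB gain until $Q$ reaches $(4/3)^{L/2}$.

*Large clusters.* For white input, $R_c=L\psi_m(1/m)$. As $m\to\infty$, we have $2m\psi_m(t/m)\to t-\log(1+t)$. With $(m/L)\log Q$ fixed, the ratio to the oracle MSD therefore tends to $\max\{1,t\}$, where
$$t-\log(1+t)=(2m/L)\log Q .$$
Nothing is lost up to $\log Q\approx0.153L/m$. The loss is 3 dB at $\log Q\approx0.451L/m$.

*Colored input.* The allocation $\rho_j=1/m$ always yields $\operatorname{tr}A/m$, but it solves the water-filling equations only for white input. Coloring thus lowers the threshold. If half of the $a_j$ are three times the others, then $R_c\approx0.116L/m$ for large $m$.

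## V. Conclusion

In the Gaussian model with a common input, and in the regime of Corollary 1, controlled cooperation can replace cluster information entirely up to a sharp threshold. Beyond it, the loss is given by water-filling. Protecting every node from harm costs nothing to first order. The results do not show that a low-complexity diffusion recursion reaches this limit. That question remains open, as does the exact limit for strongly unequal node profiles.

## Appendix A: Proof of Theorem 1

In all appendices the loss is scaled so that $a_1=1$, and $\nu>0$ is a small constant. Unless stated otherwise, $C$ is absolute and $C_\nu$ depends only on $\nu$. The symbol $\mathcal E$ denotes any quantity bounded by $C\sqrt\nu\Lambda+C_\nu$. Note that $L\le2n\Lambda$.

Write $\theta=\theta_k$, and let $S$ be a set of $n$ other nodes with this task. Nodes outside $S\cup\{k\}$ are called outsiders.

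### 1) Two elementary bounds

With $t=n\rho$, we have $2n\psi_m(\rho)\ge t-\log(1+t)\ge t^2/(2+2t)$. Hence $\rho\le\eta/n+8\psi_m(\rho)/\eta$ for $0<\eta\le1$. The function $D_m$ is concave and vanishes at zero, so it is subadditive. Therefore
$$D_m(r+s)\le D_m(r)+\eta L/n+8s/\eta.\tag{5}$$
Also, every allocation feasible for $D_m(\log Q)$ has $\sum_j\rho_j\le8\Lambda$.

Next, let $z_l$, $l\in S$, be independent standard Gaussian vectors. Every random set $U\subseteq S$ satisfies
$$\mathbb E\Big\|\sum_{l\in U}z_l\Big\|^2\le2L\,\mathbb E|U|+3n^2.\tag{6}$$
Indeed, for fixed nonempty $U$, the variable $\chi_U=\|\sum_Uz_l\|^2/|U|$ has $\mathbb Ee^{(\chi_U-2L)/4}\le1$. Summing over $U$ and applying Jensen's inequality gives $\mathbb E\max_U(\chi_U-2L)_+\le4n\log2\le3n$.

### 2) Proof of Lemma 1

Replace each vector $x$ of the copy by $\sqrt pA^{1/2}x+(I-A)^{1/2}g$, with $g$ standard Gaussian. This reduces the problem to $A=I$ and $p=1$.

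Let $f$ be any mixture of the $\phi_{c_j}$ that is independent of $x_k$. Degrade $x_k$ to a signal-to-noise ratio drawn uniformly from $[0,1]$, and take the posterior mean under the mixing weights. By (T1), with a point mass as the true prior, the MSD is $2\,\mathbb E\,\mathrm{KL}(\phi_\theta\|f)$. Choosing $f\ge\pi_j\phi_{c_j}$ proves (a).

For (b) we use the Soft-Bayes update [16]; the idea of competing on an unknown subset of the data appears in [17]. Put $\alpha=b/|\mathcal P|$. Start from uniform weights $\pi_j$, visit the nodes $l\in\mathcal P$ in order, and set
$$f_l=\sum_j\pi_j\phi_{c_j},\qquad \pi_j\leftarrow\pi_j\Big(1-\alpha+\alpha\frac{\phi_{c_j}(x_l)}{f_l(x_l)}\Big).$$
The weights always sum to one, and $(1-\alpha)^{|\mathcal P|-b}\ge e^{-b}$. So, for a set $S_0\subseteq\mathcal P$ of $b$ cluster nodes and every $j$,
$$\sum_{l\in S_0}\log\frac{\phi_{c_j}(x_l)}{f_l(x_l)}\le\log M+b\log\frac e\alpha.$$
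Each summand has mean $\mathbb E\,\mathrm{KL}(\phi_\theta\|f_l)-\|c_j-\theta\|^2/2$, since $f_l$ is independent of $x_l$. Let $f$ be the average of all the $f_l$. It is at least $\alpha$ times their average over $S_0$, so convexity of the divergence gives (b). □

### 3) Estimate well or locate the cluster

*Lemma 2:* Let $\|\theta\|^2\le B:=\Lambda/\nu^4$. Let the cluster vectors be $\mathcal N(\theta,I)$ and the outsiders' vectors be arbitrary nondegenerate Gaussians, all independent. There is a rule, depending on $m$ but not on $\theta$, $S$ or the outsiders' laws, that returns an estimate $\hat\theta$ and a set $H\not\ni k$ with these properties. The probability $q=\Pr(l\in H)$ is the same for all $l\in S$, we have $\mathbb E|H|\le C_\nu n$, and
$$\mathbb E\|\hat\theta-\theta\|_A^2\le D_m(\log Q)+\mathcal E+C_\nu\Lambda q.\tag{7}$$

*Proof:* **Reduction to a prior.** It suffices to treat each finitely supported prior on $\theta$, $S$ and the outsiders' laws. We will find a rule that satisfies (7) on average over the prior, with $q=\mathbb E|H\cap S|/n$, and has $\mathbb E|H|\le2n/\nu^7$. Then (T3), applied to the loss
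$$\|\hat\theta-\theta\|_A^2+\nu^8\Lambda|H|/n-C_\nu\Lambda|H\cap S|/n$$
with $\|\hat\theta\|^2\le B$, gives one rule whose risk is at most $D_m(\log Q)+\mathcal E$ at every parameter. This implies both bounds of the lemma. Relabeling the other nodes at random equalizes $\Pr(l\in H)$ over $S$.

Fix such a prior. Scale the data so that the cluster noise in $x$ has variance $1-\nu$; the resulting factor in (7) is absorbed. Put $y_l=x_l+\sqrt\nu g_l$ for all $l$, with independent standard Gaussian $g_l$. In this proof, $z_l=y_l-\theta$ for cluster nodes. Define
$$\hat\theta=\mathbb E[\theta\mid y],\qquad K=\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^T.$$
The density of $y_k$ given the other vectors $y_{-k}$ has score $\hat\theta-y_k$. Its average Fisher matrix is therefore $I-K$. By (T2) and concavity of $\log\det$,
$$I_0:=I(\theta;y_k\mid y_{-k})\ge-\tfrac12\log\det(I-K).\tag{8}$$
We now construct $H$ and bound $I_0$ from above.

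**Nodes that are informative about the estimate.** Let $V=\hat\theta+\sqrt{\nu/n}\,g$, with fresh standard Gaussian $g$. List all $N$ vectors $y_l$ in uniformly random order as $Y_1,\dots,Y_N$, and let $t(l)$ be the position of node $l$. Let $p_t$ and $p_t^V$ be the densities of $Y_t$ given $Y_{<t}$ and given $(Y_{<t},V)$. Neither is conditioned on the order. Set
$$\ell_t=\log\frac{p_t^V(Y_t)}{p_t(Y_t)},\qquad H_1=\{l\ne k:\ell_{t(l)}>1+\nu\Lambda\}.$$
We have $\mathbb Ee^{-\ell_t}=1$ and $(\ell-1)_+\le\ell+e^{-\ell}-1$. The chain rule and the Gaussian channel bound give
$$\sum_t\mathbb E(\ell_t-1)_+\le I(V;Y)\le nB/(2\nu).$$
Hence $\mathbb E|H_1|\le n/\nu^6$.

**Nodes that move the estimate.** Set
$$M_l=\nu^{-1/2}\,\mathbb E[g_l\hat\theta^T\mid x],\qquad H_2=\{l\ne k:\|M_l\|_F^2>\nu^2\Lambda/n\}.$$
Bessel's inequality gives $\sum_l\|M_l\|_F^2\le B/\nu$, so $|H_2|\le n/\nu^7$. Put $H=H_1\cup H_2$ and $T=S\setminus H$.

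Let $\zeta=\sum_{l\in S}z_l$ and $\Gamma=\mathbb E\,\zeta(V-\theta)^T$. For $l\in S$, the vector $g_l-\sqrt\nu z_l$ is centered and independent of $y$ given the parameter. Thus $\Gamma=\mathbb E\sum_{l\in S}M_l$. Splitting this sum over $T$ and $S\cap H$, and using Cauchy–Schwarz on the second part, gives
$$\|\Gamma\|_F\le\nu\sqrt{n\Lambda}+\sqrt{nqB/\nu}.\tag{9}$$

**Using the symmetry of the cluster.** For $l\in S\cup\{k\}$, let
$$v_l=\log\frac{\phi_\theta(y_l)}{\max\{p_{t(l)}(y_l),\phi_0(y_l)\}}.$$
Given the parameter, the cluster vectors are exchangeable, so all $v_l$ have the same mean. The density $(p_{t(k)}+\phi_0)/2$ depends only on $y_{-k}$ and the order. Gibbs' inequality therefore gives $\mathbb Ev_k\ge I_0-\log2$, and so
$$n(I_0-\log2)\le\mathbb E\sum_{l\in S}v_l.\tag{10}$$
Since $v_l\le\|\theta\|^2/2+|\theta^Tz_l|$, the nodes of $S\cap H$ contribute at most $n(qB/2+\sqrt B)$ to the right side.

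For the nodes of $T$, put $\tilde K=K+(\nu/n)I=\mathbb E(V-\theta)(V-\theta)^T$. Let $f_V$ be the joint density of unit-noise observations of a single task drawn from $\mathcal N(V,\tilde K)$. Since $T\cap H_1=\emptyset$,
$$\sum_{l\in T}v_l\le n(1+\nu\Lambda)+\log\frac{f_V(y_T)}{\prod_{l\in T}p^V_{t(l)}(y_l)}+W,\tag{11}$$
where $W=\log\big(\prod_{l\in T}\phi_\theta(y_l)/f_V(y_T)\big)$.

For a fixed set $\mathcal T$ of positions, the ratio $f_V(Y_{\mathcal T})/\prod_{t\in\mathcal T}p_t^V(Y_t)$ has mean one. To see this, condition on $V$ and integrate out $Y_N,\dots,Y_1$ in turn. There are at most $(2eQ)^n$ sets of at most $n$ positions. Bounding the ratio in (11) by the sum over these sets shows that its logarithm has mean at most $n\log(2eQ)$.

**Bounding $W$.** By Bayes' formula, $W$ is the log ratio of posterior to prior density at $\theta$ in the Gaussian model defining $f_V$. Put
$$\zeta'=\sum_{l\in S\cap H}z_l,\qquad h=\tilde K^{-1}(V-\theta)+\zeta,\qquad \Sigma_j=(\tilde K^{-1}+jI)^{-1}.$$
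Then
$$2W=\log\det(I+|T|\tilde K)+\|V-\theta\|^2_{\tilde K^{-1}}-\|h-\zeta'\|^2_{\Sigma_{|T|}}.$$
The first term is at most $\log\det(I+nK)+\nu L$, and the second has mean $L$. For the third, $\Sigma_{|T|}\succeq\Sigma_n$ and $\Sigma_n\preceq I/n$ give
$$\|h-\zeta'\|^2_{\Sigma_{|T|}}\ge(1-\nu)\|h\|^2_{\Sigma_n}-\|\zeta'\|^2/(\nu n).$$
Moreover,
$$\mathbb E\|h\|^2_{\Sigma_n}=L+2\operatorname{tr}\big(\Gamma(I+n\tilde K)^{-1}\big)\ge L-2\sqrt L\|\Gamma\|_F.$$
Applying (6) to $\zeta'$, we obtain
$$2\,\mathbb EW\le\log\det(I+nK)+2\nu L+2\sqrt L\|\Gamma\|_F+(2Lq+3n)/\nu.\tag{12}$$

**Conclusion.** Combine (8)–(12), divide by $n$, and bound the square roots by the arithmetic–geometric mean inequality. This gives
$$\operatorname{tr}\psi_m(K)\le\log Q+C\nu\Lambda+C_\nu+C_\nu\Lambda q.$$
In an eigenbasis of $A$, convexity gives $\sum_j\psi_m(K_{jj})\le\operatorname{tr}\psi_m(K)$. Hence $\operatorname{tr}(AK)\le D_m(\operatorname{tr}\psi_m(K))$. Now (5) with $\eta=\sqrt\nu$ gives (7). □

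### 4) Three candidates for a known $m$

Make six copies of weight $\nu$ and a main copy $x$ of weight $1-6\nu$. Condition on all copies at the outsiders, so that these are constants.

Run the subset rule twice with $A=I$, using four of the small copies. This gives two independent estimates, a *pilot* and a *fallback*. By (1), each has mean squared error at most $C\Lambda/\nu$. Subtract the pilot from all data and condition on it. Except with probability $C\nu^3$, we now have $\|\theta\|^2\le B$. Assume this for the moment.

Add fresh $\mathcal N(0,\nu I)$ noise to every vector of the main copy. Rescale by a factor $1+O(\nu)$ and apply Lemma 2. Its estimate is the *first candidate*. Let $q_0=\nu/C_\nu$, with the constant from (7). If $q\le q_0$, this candidate has MSD at most $D_m(\log Q)+\mathcal E$.

Suppose instead that $q>q_0$. Let $F_l(x)=\Pr(l\in H\mid x)$, and let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma, as in randomized smoothing [18], $\Phi^{-1}(F_l)$ is $\nu^{-1/2}$-Lipschitz unless $F_l$ is constant. The Gaussian Poincaré inequality bounds its variance by $2/\nu$.

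For $l\in S$ we have $\mathbb EF_l>q_0$, so $\Pr(F_l\ge q_0/2)\ge q_0/2$. Chebyshev's inequality first bounds the mean of $\Phi^{-1}(F_l)$ from below, and then bounds its lower tail. We obtain $c_\nu>0$, depending only on $\nu$, with $\Pr(F_l<c_\nu)\le\nu^4$. The observable set $\mathcal P=\{l:F_l\ge c_\nu\}$ thus satisfies
$$\mathbb E|\mathcal P|\le\mathbb E|H|/c_\nu\le C_\nu n,\qquad\mathbb E|S\setminus\mathcal P|\le\nu^4n.$$

Form the averages of the main copy over $U\cup\{k\}$ for all $U\subseteq\mathcal P$. Apply Lemma 1(b) to them, with the fifth small copy and $b=\lceil n/2\rceil$. The result is the *second candidate*; it is arbitrary if $|\mathcal P|<b$.

The event $\mathcal G=\{|S\setminus\mathcal P|\le\nu^2n\}$ has probability at least $1-\nu^2$. On $\mathcal G$, selection costs at most $6|\mathcal P|/(\nu b)$, which has mean at most $C_\nu$. Also on $\mathcal G$, the average with $U=S\cap\mathcal P$ has error in $A$-norm at most
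$$\frac{\|\sum_{S\cup\{k\}}z_l\|_A+\|\sum_{S\setminus\mathcal P}z_l\|}{(1-\nu^2)m},$$
where $z_l$ is now the noise of the main copy. By (6) and $(a+b)^2\le(1+\nu)a^2+(1+1/\nu)b^2$, its mean square is at most $\operatorname{tr}A/m+\mathcal E$.

The remaining cases are a failed pilot, or $q>q_0$ with $\mathcal G$ failing. Together they have probability at most $C\nu^2$ and are independent of the fallback. On them the fallback, which is the *third candidate*, contributes at most $C\nu\Lambda$. The smallest of the three losses therefore has mean at most $\xi^\star+\mathcal E$.

### 5) Unknown $m$

Form the three candidates for every $m_j=\lceil N(1+\nu)^{-j}\rceil\ge2$, $j\ge0$. Select among all of them by Lemma 1(a), with the sixth small copy and weights $1/(6(j+1)^2)$.

Let $j$ be the first index with $m_j\le m$. Then $m_j\ge m/(1+\nu)$ and $j\le1+\log Q/\log(1+\nu)$, so the selection costs $\mathcal E$. Part 4 applies to $m_j$, with the surplus cluster nodes treated as outsiders. Finally,
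$$\psi_m(\rho)-\psi_{m_j}(\rho)\le\frac\rho2\Big(1-\frac{m_j-1}{n}\Big)\le\nu\rho.$$
Hence $D_{m_j}(\log(N/m_j))\le D_m(\log Q+C\nu\Lambda)$. By (5), replacing $m$ by $m_j$ raises $\xi^\star$ by at most $\mathcal E$. Taking $\nu$ small in terms of $\varepsilon$ proves (3). □

## Appendix B: Proof of Theorem 2

The bound $\operatorname{tr}A/m$ holds even when the partition is revealed. For the other term, work in an eigenbasis of $A$. Let $\rho$ attain $D_m(\log Q)$, and put $s_j=\rho_j/(1-\rho_j)$ and $\pi=\mathcal N(0,\operatorname{diag}s)$. Let $P_0$ be the law of the data when all $N$ tasks are drawn independently from $\pi$. As in [9], we show that a clustered network is close to $P_0$ in divergence and deduce an estimation bound.

*Lemma 3:* There is a prior on networks with $Q$ clusters of size $m$, under which each task has law $\pi$ and the data law $P$ satisfies
$$\mathrm{KL}(P\|P_0)\le N(C\nu\Lambda+C_\nu).$$

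*Proof:* Choose $X=X(\nu)\ge1$ so that $\log(1+t)\le\nu t$ for $t>X$. Call coordinate $j$ *light* if $n\rho_j\le X$, and *heavy* otherwise.

**All coordinates light.** In this case we need only $\sum_j\psi_m(\rho_j)\le\log(2Q)$. Draw a uniform labeled partition $S_1,\dots,S_Q$, and give the clusters independent tasks from $\pi$.

For a set $U$ of $b$ nodes, let $r(x_U)$ be the likelihood ratio between a shared task and independent tasks. Under sharing, $\log r(x_U)$ has mean
$$\tau_b=-\frac12\sum_j\big[(b-1)\log(1-\rho_j)+\log(1+(b-1)\rho_j)\big].$$
This is convex in $b$, with $\tau_1=0$ and $\tau_m=n\sum_j\psi_m(\rho_j)$. So $\tau_b\le(b-1)\log(2Q)$ for $b\le m$.

We have $\mathrm{KL}(P\|P_0)=Q\tau_m-I(S_1,\dots,S_Q;x)$. The partition has entropy at least $N\log(Q/e)$, and $S_1$ has entropy at most $m\log(eQ)$. By subadditivity of conditional entropy,
$$I(S_1,\dots,S_Q;x)\ge Q\,I(S_1;x)-2N.$$

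By data processing, $I(S_1;x)$ is at least the divergence between the laws of $x_{S_1}$ and $x_T$, where $T$ is an independent uniform $m$-set. Any sequence of cluster labels on $T$ has probability at most $(e/Q)^m$. The likelihood ratio of $x_T$ relative to independent tasks is therefore at most $e^mZ$, where
$$Z=Q^{-m}\sum_{\omega\in\{1,\dots,Q\}^m}\ \prod_{\text{classes }U\text{ of }\omega}r(x_U).$$
It follows that
$$\mathrm{KL}(P\|P_0)\le3N+Q\,\mathbb E\log Z,\tag{13}$$
where the expectation is over $m$ nodes that share a task.

Fix $0<\delta\le1/(2X)$. Call $U$ *large* if $|U|-1>\delta n$, and *small* otherwise. A labeling has at most $1/\delta$ large classes, and there are at most $(1+1/\delta)^m$ possible families of them. The fraction of labelings that are constant on each set of a given family is $\prod_UQ^{1-|U|}$. Hence
$$\log Z\le m\log(2+2/\delta)+\frac1\delta\max_U\big(\log r(x_U)-\tau_{|U|}\big)+\max_\omega\sum_{\text{small classes }U}\log r(x_U).$$

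In coordinate $j$, the standardized data have covariance $R=(1-\rho_j)I+\rho_j\mathbf 1\mathbf 1^T$, with $\|R\|\le2X$. Let $R_U$ be its submatrix on $U$. Up to a constant, $2\log r(x_U)$ is a sum over coordinates of quadratic forms with matrices $I-R_U^{-1}$.

For the first maximum, whiten on $U$. The matrix becomes $R_U-I$, with operator norm at most $X$ and squared Frobenius norm at most $2X^2$. By (T4) over $2^m$ sets, this maximum has mean at most $CXm\sqrt\Lambda$.

For the second maximum, each small class has $\|R_U-I\|\le\delta X\le1/2$. The small classes of one labeling also satisfy $\sum_U\|R_U-I\|_F^2\le2\delta X^2$. Since $t-\log(1+t)\le t^2$ for $t\ge-1/2$, their sum has mean at most $\delta X^2L$. After whitening by $R$, its matrix has operator norm at most $4\delta X^2$ and total squared Frobenius norm at most $32\delta X^4L$. By (T4) over $Q^m$ labelings, this maximum has mean at most $CX^2\sqrt\delta\,m\Lambda$.

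Choosing $\delta$ small in terms of $\nu$ gives $\mathbb E\log Z\le m(\nu\Lambda+C_\nu)$. By (13), the light case follows.

**General case.** Let $r_1=\sum_{\text{heavy}}\psi_m(\rho_j)$ and $Q_1=\lfloor e^{r_1}\rfloor$. Divide the $Q$ clusters as evenly as possible into $Q_1$ groups. Draw the heavy coordinates of the tasks once per group, and the light coordinates once per cluster.

Each group has $Q'\ge Qe^{-r_1}/2$ clusters, so $\sum_{\text{light}}\psi_m(\rho_j)\le\log(2Q')$. Given the group memberships, the light data are independent of the heavy data, and the light case applies within each group. By the chain rule and convexity, it remains to bound the divergence of the heavy data given the group centers $c_g$.

Group $g$ holds a fraction $\beta_g\le2/Q_1$ of the nodes. Since $N!\ge(N/e)^N$, the conditional density of the heavy data is at most $e^N\prod_l\sum_g\beta_g\phi_{c_g}(x_l)$. Let $f_0$ be the marginal density at one node. Let $\iota=\log(\phi_c(x_1)/f_0(x_1))$, where $c$ is that node's own center. Jensen's inequality over the other centers bounds the divergence by
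$$N+N\,\mathbb E\log(1+4e^{\iota-r_1}).$$
The mean of $\iota$ is $I_1=-\frac12\sum_{\text{heavy}}\log(1-\rho_j)$, and the choice of $X$ gives $r_1\le I_1\le r_1/(1-\nu)$. Its variance is $\sum_{\text{heavy}}\rho_j\le2I_1$. The last display is thus at most
$$N\big(C+I_1-r_1+\sqrt{2I_1}\big)\le N(C\nu\Lambda+C_\nu).\qquad\square$$

To finish, put $\gamma=1+\varepsilon$ and divide the tasks of Lemma 3 by $\sqrt\gamma$. At signal-to-noise ratio $\gamma$, the data then have law $P$.

At any ratio $u\le\gamma$, the estimator $e_u^0$ that assumes independent tasks is linear and acts on each node separately. Its MSD depends only on the marginal law of a task, and is at least $D_m(\log Q)/\gamma$ per node. By (T1), some $u\in[1,\gamma]$ has $\mathbb E\|e_u-e_u^0\|^2\le2\,\mathrm{KL}(P\|P_0)/\varepsilon$. By orthogonality and $A\preceq I$, the Bayes network MSD at this $u$ is at least
$$D_m(\log Q)/\gamma-2(C\nu\Lambda+C_\nu)/\varepsilon.$$
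It is no smaller at $u=1$. Take $\nu=\varepsilon^2$, use $D_m(\log Q)\le8\Lambda$, and rescale $\varepsilon$. □

## Appendix C: Proof of Theorem 3

Here $c,C>0$ may depend on $\nu$ and $\kappa$. A gate in the spirit of [1] makes the possible harm exponentially small. A little multiple shrinkage [19], [20] then outweighs it.

**The gate.** Let $\tilde\theta$ be the estimate of Theorem 1, computed from a copy of weight $1-\nu$. Let $x'$ be node $k$'s remaining copy, of weight $\nu$. Put
$$\Delta=\|\tilde\theta-\theta\|_A^2,\qquad \hat\Delta=\|x'-\tilde\theta\|_A^2-\frac{\operatorname{tr}A}{\nu},\qquad d=\min_{l\ne k}\|x_k-x_l\|.$$
The gated estimate equals $\tilde\theta$ if $\hat\Delta\le(1-\nu)\operatorname{tr}A$ and $d\le2\sqrt L$. Otherwise it equals $x_k$.

Condition on all data at the other nodes. Since $\operatorname{tr}A\ge L/\kappa$, Gaussian tail bounds show that, outside an event $\Omega$ of probability at most $Ce^{-cL}$,
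$$|\hat\Delta-\Delta|\le\tfrac\nu8(\Delta+\operatorname{tr}A),\qquad\big|\|z_k\|_A^2-\operatorname{tr}A\big|\le\tfrac\nu8\operatorname{tr}A.$$
Outside $\Omega$, passing the first test implies $\Delta<\|z_k\|_A^2$. Failing it implies $\|z_k\|_A^2\le(1+2\nu)\Delta$.

If $m\ge2$, the second test fails with unconditional probability at most $e^{-cL}$. The gated MSD is then at most $(1+2\nu)\mathbb E\Delta+CLe^{-cL}$. So (3) is preserved for large $L$, after adjusting $\varepsilon$ and $\nu$.

The gated estimate can be worse than $x_k$ only when both tests pass and $\Omega$ occurs. Let $d_0=\min_{l\ne k}\|\theta-x_l\|$. Passing the second test implies $L+d_0^2\le9L+2\|z_k\|^2$. By Markov's inequality, this has conditional probability at most $CL^2/(L+d_0^2)^2$.

Passing the first test implies $\sqrt\Delta\le\sqrt{2L/\nu}+\|x'-\theta\|$. So the fourth moment of $\Delta$ restricted to that event is at most $CL^4$. Hölder's inequality with exponents $4,4,2$ bounds the conditional MSD of the gated estimate by
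$$\operatorname{tr}A+Ce^{-cL}\frac{L^2}{L+d_0^2}.\tag{14}$$

**The shrinkage.** Put $b=(L-2)/4$ and $f(x)=\sum_{l\ne k}\|x-x_l\|^{-2b}$. Its Laplacian is $\nabla^2f=-4b^2\sum_{l\ne k}\|x-x_l\|^{-2b-2}$. The power mean inequality gives
$$-\frac{\nabla^2f(x_k)}{f(x_k)}\ge\frac{4b^2N^{-1/b}}{d^2}\ge\frac{cL^2}{d^2}.$$
Consider the estimate $x_k+\kappa^{-1}A^{-1}\nabla\log f(x_k)$. Its singularities are integrable for $L\ge3$, so Stein's identity [19] applies. Since $A^{-1}\preceq\kappa I$, its conditional MSD is at most
$$\operatorname{tr}A+\frac1\kappa\mathbb E\Big[\frac{2\nabla^2f}{f}-\|\nabla\log f\|^2\Big]\le\operatorname{tr}A-\frac{cL^2}{L+d_0^2}.\tag{15}$$
The last step uses Jensen's inequality and $\mathbb Ed^2\le L+d_0^2$.

Use the shrinkage estimate with probability $1/L$, and the gated estimate otherwise. For large $L$, the gain in (15) exceeds the loss in (14), whatever $d_0$ is. This proves (4). The mixture adds at most $\operatorname{tr}A/L\le1$ to the bound (3). □
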